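# Finite State Machines that Force Chaos in Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network (RNN) that mimics a finite state machine is usually pictured as a collection of attractive fixed points and periodic orbits. We ask whether the machine can force the network to be chaotic. With two state neurons it can. If the transition semigroup of the machine contains a nonsolvable group and the network tolerates some noise, then the dynamical system associated with some input word has positive topological entropy, whatever the weights are. For permutation machines, all but an exponentially small fraction of long words stretch a fixed curve exponentially. Every finite group occurs in a machine that two state neurons stably mimic, so the situation does arise. When the next state may be computed in several layers, the obstruction is exact: two neurons per layer can stably mimic a permutation machine without chaos if and only if its group is solvable, and three neurons per layer can do so for every machine.

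## 1 Introduction

Tiňo, Horne, Giles and Collingwood [22] studied how the transition diagram of a finite state machine (FSM) shapes the dynamics of an RNN that mimics it, with particular attention to two state neurons. In their experiments loops became attractive fixed points, cycles became attractive periodic orbits, and regions of equivalent network states were connected. Casey [5] proved that attractors are necessary in the presence of noise. Two neurons can also be chaotic [24], but in this picture nothing about a finite state task calls for chaos.

We show that some tasks do. The reason is that regions of a planar state space cannot be permuted without moving around one another. In section 6 we prove that a nonsolvable group of permutations makes this motion chaotic, first for one input word (Theorem 1) and then, for permutation machines, for almost all input (Theorem 2). Section 7 realizes every finite group in the two-neuron architecture of [22] (Theorem 3). Section 8 shows, for networks with layered transitions, that neither nonsolvability nor the restriction to two neurons can be dropped (Theorem 4).

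The closest earlier result is due to Franks and Parwani [8]. In the case of a disc it says that a group of homeomorphisms inducing a nonsolvable group on a finite invariant set contains an element of positive entropy. Forcing entropy by braiding is also the basis of topological stirring [4]. An RNN supplies no inverses and need not have a finite invariant set. Its maps may merge regions or collapse the plane to a curve. Theorem 1 carries the obstruction of [8] over to this setting, with bounds independent of the weights. The statement about typical input and the network realizations have, to our knowledge, no earlier counterpart.

Stable encodings of automata in larger networks are given in [18], and an architecture designed to exclude chaos in [14]. Solvability is known to limit what certain linear recurrent models can express [16], [20]. Its role here is different: the network can express the machine, and solvability decides what dynamics it must have.

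Sections 2–4 collect the definitions and the published results we use. Section 5 relates network states to machine states.

## 2 State Machines

An FSM $\mathcal M=(X,Y,Q,\delta,\lambda,q_0)$ has input alphabet $X$, output alphabet $Y$ and state set $Q$. All machines are reduced and connected. We write $q\cdot w$ for the state reached from $q$ on the word $w$. Products written without $\circ$ in semigroups of transformations and in mapping class groups are read from left to right.

The maps $q\mapsto q\cdot w$, $w\in X^+$, form the *transition semigroup* $T(\mathcal M)$. A *subgroup* is a subset that is a group under composition; its identity may be any idempotent. We call $\mathcal M$ *nonsolvable* if $T(\mathcal M)$ has a nonsolvable subgroup. If every symbol permutes $Q$, then $\mathcal M$ is a *permutation machine* and $T(\mathcal M)$ is its *group*. For example, five states on which two symbols act as $(12345)$ and $(123)$, with the state as output, form a nonsolvable permutation machine.

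We use two standard facts [19].

**(S1)** Under a surjective homomorphism $\tilde T\to T$ of finite semigroups, every subgroup of $T$ is the image of a subgroup of $\tilde T$. If $T$ is a group, it is the image of the subgroup $e\tilde Te$, where $e$ is an idempotent of the minimal ideal of $\tilde T$.

**(S2)** (Krasner–Kaloujnine) The regular action of a finite solvable group embeds in the action of an iterated wreath product of cyclic groups on $\mathbb Z_{m_1}\times\dots\times\mathbb Z_{m_k}$.

## 3 Dynamical Systems and Braids

We denote topological entropy by $h$ and call a map *chaotic* if $h>0$. The length of a parametrized curve $\gamma$ is $\operatorname{len}\gamma$.

**(D1)** (Yomdin [25]) If a $C^\infty$ map $f$ sends the plane into the open unit square and $\gamma$ is a smooth curve, then the entropy of $f$ on the square is at least $\limsup_k k^{-1}\log\operatorname{len}f^k(\gamma)$. To apply the theorem on a closed manifold, extend $f$ from the square to a smooth map of the sphere into the square.

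**(D2)** ([3]) A continuous interval map with a periodic point of odd period greater than one has entropy at least $\frac12\log2$.

Let $\Gamma_n$, $n\ge5$, be the group of isotopy classes of homeomorphisms, of either orientation, of the plane with $n$ marked points. Let $\Pi_n$ be the subgroup preserving orientation and every marked point. The orientation-preserving part of $\Gamma_n$ is the braid group $B_n$ modulo its centre, and the pure braid group is the direct product of $\Pi_n$ with that centre [7].

We write $\iota(c,d)$ for the geometric intersection number of essential simple closed curves, and put
$$\operatorname{gr}(\phi)=\sup_{c,d}\ \limsup_k\ \iota(\phi^k(c),d)^{1/k}.$$
A *multitwist* is a product $\prod T_{a_i}^{m_i}$ of nonzero powers of Dehn twists about distinct disjoint curves.

**(B1)** Every $\phi\in\Pi_n$ is a multitwist or satisfies $\operatorname{gr}(\phi)\ge2+\sqrt5$. Indeed, $\phi$ preserves each piece of its Nielsen–Thurston decomposition and each puncture of that piece, so it is trivial or pseudo-Anosov there [7]. Pure pseudo-Anosov braids have dilatation at least $2+\sqrt5$ (Song [21]).

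**(B2)** (Ivanov [10, Lemma 4.2]) For a multitwist $\phi$,
$$\iota(\phi(c),d)\ge\sum_i(|m_i|-2)\,\iota(c,a_i)\,\iota(a_i,d)-\iota(c,d).$$

**(B3)** (Leininger and Margalit [15]) Two noncommuting elements of $\Pi_n$ generate a free group of rank two.

**(B4)** Every nontrivial finitely generated amenable subgroup of $B_n$ maps onto $\mathbb Z$. This holds in all left-orderable groups (Morris [17]), and $B_n$ is left-orderable (Dehornoy [6]).

**(B5)** For a finite filling family $\mathcal F$ of curves, the number of $\phi\in\Gamma_n$ with $\iota(\phi(c),d)\le R$ for all $c,d\in\mathcal F$ is bounded by a polynomial in $R$. Each $\phi(c)$ has hyperbolic length $O(R)$, there are polynomially many such simple curves [2], and only finitely many classes fix all curves of $\mathcal F$.

## 4 Recurrent Neural Network

The state space of a network $\mathcal N$ with $L$ state neurons is $I=[0,1]^L$. The function $g(t)=1/(1+e^{-t})$ acts on vectors componentwise. In the model of [22], a symbol $x$ produces the next state
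$$\tau_x(s)=g(W_xs)$$
and the output vector $g(U\,g(U_xs))$. There are no biases, and the number of nonrecurrent hidden neurons is unrestricted. For a fixed $\Delta\in(0,\frac12)$, the output is read as the symbol $y$ if its $y$-th component exceeds $1-\Delta$ and all others are below $\Delta$.

A map $s\mapsto g(Ws)$ with $W$ an $L\times L$ matrix is a *layer*. It is *regular* or *singular* according to $W$. In a *layered* network each $\tau_x$ may be any finite composition of layers. This amounts to presenting each symbol to an ordinary network as a fixed block of input symbols. Sections 5 and 6 apply to ordinary and layered networks alike.

For $w=x_1\dots x_k$ put $\tau_w=\tau_{x_k}\circ\dots\circ\tau_{x_1}$. The network is *chaos-free* if $h(\tau_w)=0$ for every $w\in X^+$.

The region $(q)_{\mathcal N}$ consists of the network states from which $\mathcal N$ gives, on every word, the same outputs as $\mathcal M$ gives from $q$. The network *exactly mimics* $\mathcal M$ if its initial state lies in $(q_0)_{\mathcal N}$. Following the noise model of [5], it *stably mimics* $\mathcal M$ if, for some $\epsilon>0$, the outputs remain correct when the state is displaced within $I$ by less than $\epsilon$ initially and after every symbol.

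## 5 RNN as a Machine on Cells

A *cell system* for $\mathcal M$ is a finite family of disjoint, nonempty, compact, connected subsets of $I$, labelled by states of $\mathcal M$, such that

- every state is the label of some cell;
- if $C$ has label $q$, then $\tau_x(C)$ lies in a cell with label $q\cdot x$, denoted by $C\cdot x$.

**Lemma 1:** *A network has a cell system for $\mathcal M$ if it stably mimics $\mathcal M$. It also has one if it exactly mimics $\mathcal M$ and each $(q)_{\mathcal N}$ has finitely many components. If these regions are connected, one cell per state suffices.*

*Proof:* For $p\ne q$, take a word on whose last symbol their outputs differ. The activation of a suitable output neuron at that moment is a continuous function of the starting state. It exceeds $1-\Delta$ on $(p)_{\mathcal N}$ and is below $\Delta$ on $(q)_{\mathcal N}$. Hence the regions have disjoint closures.

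In the second case put $R_q=(q)_{\mathcal N}$. In the first, let $R_q\subseteq(q)_{\mathcal N}$ be the set of states reached, with noise, on words leading to $q$. This is a union of $\epsilon$-balls intersected with $I$, so it has finitely many components. In both cases $\tau_x(R_q)\subseteq R_{q\cdot x}$, and the components of the closures $\overline{R_q}$ form a cell system. □

The next lemma lets us ignore the output layer in constructions.

**Lemma 2:** *Let $K_q\subseteq I$, $q\in Q$, be disjoint compact sets with nonempty interiors, such that $\tau_x(K_q)\subset\operatorname{int}K_{q\cdot x}$. Then the output weights and initial state can be chosen so that $\mathcal N$ stably mimics $\mathcal M$. This persists under small changes of all weights.*

*Proof:* After intersecting the sets with a slightly smaller cube, we may assume that $K=\bigcup K_q$ avoids the origin.

The functions $\tanh(a\cdot s)$ span a dense subspace of $C(K)$. To see this, note that no odd Taylor coefficient of $\tanh$ vanishes, so a signed measure annihilating these functions annihilates all odd polynomials. These are dense in $C(K)$, since $K\cap(-K)=\emptyset$.

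Now $\tanh(a\cdot s)=g(2a\cdot s)-g(-2a\cdot s)$ is the difference of two hidden neurons. Giving them zero weights under all symbols but $x$ makes the difference vanish under those other symbols. Thus, for each $x$ separately, the input of each output neuron can approximate any prescribed large constants on the sets $K_q$.

Start the network in $\operatorname{int}K_{q_0}$. All required inclusions and inequalities are strict on compact sets, which gives noise tolerance and persistence. □

## 6 Forced Chaos with Two State Neurons

Throughout this section $L=2$, the machine $\mathcal M$ is nonsolvable, and $\mathcal N$ has a cell system for $\mathcal M$.

The semigroup $\tilde T$ of maps that words induce on cells maps onto $T(\mathcal M)$. By (S1) it has a nonsolvable subgroup $\tilde G$. This group acts faithfully on the image of its identity, so it embeds in the product of the groups it induces on its orbits there. Fix an orbit
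$$\Omega=\{C_1,\dots,C_n\}$$
on which the induced group $G$ is nonsolvable.

Let $\Sigma$ be the semigroup of nonempty words whose action on cells lies in $\tilde G$. We speak of the *singular case* if some word of $\Sigma$ uses a singular layer, and of the *regular case* otherwise.

**Lemma 3:** *In the regular case there is a homomorphism $\beta:\Sigma\to\Gamma_n$ such that $\beta(w)$ permutes the marked points as $w$ permutes $\Omega$. For each curve $c$ there is a smooth curve $\gamma_c$ in $I$ such that, for each curve $d$ and some constant $K_d$,*
$$\iota(\beta(w)(c),d)\le K_d\operatorname{len}\tau_w(\gamma_c)\qquad\text{for all }w\in\Sigma.\tag{1}$$

*Proof:* A regular layer embeds $I$ in the plane. Extend each such embedding to a homeomorphism of the plane. Composing these extensions gives homeomorphisms $f_w$ that agree with $\tau_w$ on $I$.

Let $\hat C_i$ be $C_i$ together with the bounded components of its complement. Then $f_w(\hat C_i)\subseteq\widehat{C_i\cdot w}$. It follows that $G$ preserves the relation "$C_i$ lies in a bounded component of the complement of $C_j$". If one cell of $\Omega$ were so enclosed, transitivity would make all of them enclosed, including one of largest diameter. This is impossible. The $\hat C_i$ are therefore disjoint nonseparating continua, and lie in the interiors of disjoint closed topological discs $D_i$.

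Choose marked points $p_i\in C_i\cap(0,1)^2$. For $a\in\prod\operatorname{int}D_i$, let $k_a$ be a homeomorphism supported in $\bigcup D_i$ that sends each $p_i$ to $a_i$. Choose it to depend continuously on $a$, with $k_p$ the identity. If $a\in\prod C_i$, then $f_w(a)$, reordered, again lies in $\prod C_i$. Define $\beta(w)$ as the class of
$$k_{f_w(a)}^{-1}\circ f_w\circ k_a .$$
This class is locally constant in $a$, and $\prod C_i$ is connected, so it does not depend on $a$. Computing $\beta(v)$ at the configuration $f_u(a)$ gives $\beta(uv)=\beta(u)\beta(v)$.

Represent $c$ by a smooth curve $\gamma_c$ in $I$. Then $\beta(w)(c)$ has a representative that coincides with $\tau_w(\gamma_c)$ outside the discs. Outside the discs, choose an annulus smoothly foliated by copies of $d$. The curve $\tau_w(\gamma_c)$ meets every leaf at least $\iota(\beta(w)(c),d)$ times. Integration over the leaves gives (1). □

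Input words have no inverses, so we must find the complexity of the braids among positive words.

**Lemma 4:** *In the regular case, let $A\subset\Sigma$ be a finite set whose permutations generate $G$. There are words $u,v$, each a product of fewer than $4|G|$ members of $A$, such that $\beta(u)$ and $\beta(v)$ lie in $\Pi_n$ and do not commute.*

*Proof:* Let $H$ be the group generated by $\beta(A)$ and put $H_0=H\cap\Pi_n$. The quotient $H/H_0$ has order at most $2|G|$. Each of its elements $a$ is represented by a product $r_a$ of fewer than $2|G|$ members of $A$, with $r_1$ empty. By Schreier's lemma, $H_0$ is generated by the elements
$$\beta(r_ax)\,\beta(r_b)^{-1}=\beta(r_a\,x\,r_{b^{-1}})\,\beta(r_b\,r_{b^{-1}})^{-1},$$
where $x\in A$ and $b$ is the class of $r_ax$. Both words on the right have images in $\Pi_n$ and satisfy the length bound.

If the images of all these words commute, $H_0$ is finitely generated and abelian. Let $\tilde H\subset B_n$ be the preimage of the orientation-preserving part of $H$. It contains $H_0\times\mathbb Z$ with finite index, so all its subgroups are finitely generated and virtually abelian. By (B4), each nontrivial subgroup maps onto $\mathbb Z$, and the kernel has smaller rank. By induction $\tilde H$ is solvable. Then $H$ and $G$ are solvable too, a contradiction. □

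**Theorem 1:** *Suppose a network with two state neurons has a cell system for a nonsolvable FSM $\mathcal M$, as it does whenever it stably mimics $\mathcal M$. Then*
$$h(\tau_w)\ge\log4\quad\text{for some }w\in X^+.$$
*If $\mathcal M$ is a permutation machine with group $G$ and there is one cell per state, $w$ can be chosen with $|w|<40|G|$.*

*Proof:* Consider first the regular case. By (1) and (D1), $h(\tau_w)\ge\log\operatorname{gr}(\beta(w))$. Take $u,v$ from Lemma 4. If $\phi=\beta(u)$ or $\psi=\beta(v)$ is not a multitwist, (B1) gives the result.

Otherwise let $a_i$ and $b_j$ be their twisting curves. Some $a_i$ crosses some $b_j$, since $\phi$ and $\psi$ do not commute. Let $\|c\|_a$ be the sum of $\iota(c,a_i)$ over those $a_i$ that cross some $b_j$, and define $\|c\|_b$ symmetrically. Twisting preserves intersection numbers with the twisting curves. Together with (B2) this gives
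$$\|\phi^5(c)\|_a=\|c\|_a,\qquad \|\phi^5(c)\|_b\ge3\|c\|_a-\|c\|_b,$$
and the symmetric relations for $\psi^5$. Hence, if $\|c\|_a\ge\|c\|_b$, the curve $c'=\psi^5(\phi^5(c))$ satisfies
$$\|c'\|_a\ge\|c'\|_b\quad\text{and}\quad\|c'\|_a\ge4\|c\|_a .$$
Starting from a curve $b_j$ that crosses some $a_i$, we obtain $\operatorname{gr}(\beta(u^5v^5))\ge4$.

In the singular case, let $z\in\Sigma$ use a singular layer. The group $G$ is not a 2-group, so after extending $z$ within $\Sigma$ we may assume that its permutation of $\Omega$ has odd prime order $p$. Splitting at the singular layer, write
$$\tau_z=\sigma\circ\ell,\qquad \ell:I\to\mathbb R,\quad\sigma:\mathbb R\to I,\tag{2}$$
with both maps continuous. The compact intervals $J_i=\ell(C_i)$ are disjoint, because $\sigma$ maps them into distinct cells.

The map $\ell\circ\sigma$ of the interval $\ell(I)$ is a factor of $\tau_z$. It maps some $p$ of the intervals $J_i$ cyclically into one another, so it has a point of period $p$. By (D2), $h(\tau_{z^4})\ge\log4$.

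For the last assertion, $\Omega$ consists of all cells and $\Sigma=X^+$. Take $A=X$ in the regular case. In the singular case take $z$ to be one symbol followed by fewer than $|G|$ others. □

For permutation machines, the stretching behind Theorem 1 occurs under typical input.

**Theorem 2:** *Suppose a network with two state neurons has a cell system for a nonsolvable permutation machine. There are a smooth curve $\gamma$ in $I$ and $\alpha>0$ such that, for all large $k$,*
$$\operatorname{len}\tau_w(\gamma)\ge e^{\alpha k}$$
*for all but a fraction $e^{-\alpha k}$ of the words $w$ of length $k$.*

*Proof:* Choose $\tilde G$ as in the second part of (S1), and let $\mathbf e$ be a word inducing its identity. Then $\mathbf ep\mathbf e\in\Sigma$ for every word $p$. Let $w$ be uniformly random of length $k$.

*Regular case.* Take $u,v$ from Lemma 4. By (B3), $\phi=\beta(u)$ and $\psi=\beta(v)$ generate a free group. The words $t_1=uuv$, $t_2=uvu$, $t_3=vuu$ have equal length. With $\kappa=\phi\psi\phi^{-1}\psi^{-1}$ we have
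$$\beta(t_1)\beta(t_2)^{-1}=\phi\kappa\phi^{-1},\qquad\beta(t_3)\beta(t_2)^{-1}=\kappa^{-1}.$$
These elements generate a nonabelian free group. By Kesten's theorem [12], the average of the translations by the three $\beta(t_j)$ has norm $\rho<1$ on $\ell^2(\Gamma_n)$.

Cut $w$ into consecutive blocks of length $|\mathbf et_1\mathbf e|$ and a remainder. Call a block a *slot* if it is one of the words $\mathbf et_j\mathbf e$. For some $\alpha_0>0$, there are $r\ge\alpha_0k$ slots, except with exponentially small probability. Condition on their positions and on all symbols outside them. Then
$$\beta(\mathbf ew\mathbf e)=\chi_0\,\beta(t_{j_1})\,\chi_1\cdots\beta(t_{j_r})\,\chi_r,$$
where the $\chi_i$ are fixed and the $j_i$ are independent and uniform. Translations are isometries of $\ell^2(\Gamma_n)$, so this product takes any given value with probability at most $\rho^r$.

Fix a filling family $\mathcal F$, and let $\gamma$ run through all the curves $\tau_{\mathbf e}(\gamma_c)$, $c\in\mathcal F$. The map $\tau_{\mathbf e}$ is Lipschitz. By (1) and (B5), the inequality $\operatorname{len}\tau_w(\gamma)<e^{\alpha k}$ therefore confines $\beta(\mathbf ew\mathbf e)$ to a fixed set of $O(e^{D\alpha k})$ classes, where $D$ is a constant. The conditional probability of this is $O(e^{D\alpha k}\rho^{\alpha_0k})$. A sufficiently small $\alpha$ gives the claim.

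*Singular case.* Fix $z\in\Sigma$ with a factorization (2), and order $\Omega$ by the positions of the intervals $J_i$. Start with the partition of $\Omega$ into singletons. As long as merging its classes in consecutive pairs gives a $G$-invariant partition, do so. The process stops with at least three classes, since otherwise $G$ would act faithfully on a rooted binary tree and be a 2-group.

Any two distinct classes can now be moved by $G$ to two nonadjacent classes. Otherwise the orbit of the pair would be a regular spanning subgraph, of positive degree, of a path. Such a subgraph is the matching into consecutive pairs, and the process would not have stopped.

Let $\gamma$ be a segment joining cells of different classes. After a prefix $p$ of $w$, call a subarc of $\tau_p(\gamma)$ a *bridge* if it joins $C_i\cdot p$ to $C_j\cdot p$, where $C_i,C_j$ belong to different classes. Bridges remain bridges under further input. The cells $C_i\cdot p$ and $C_j\cdot p$ are distinct, because $p\mathbf e$ permutes $\Omega$. So the length of a bridge is at least the least distance between cells.

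For each $a\in G$ fix a word $z_a\in\Sigma$ inducing it. Given a bridge, some $\mathbf ez_a$ moves its endpoints to nonadjacent classes. The moved bridge then contains a point $s$ with $\ell(s)\in J_l$, where $C_l$ belongs to an intermediate class. Since $\tau_z(s)\in C_l\cdot z$, the word $z$ splits it into two bridges.

Consequently, for any family of nonoverlapping bridges, one of the words $\mathbf ez_az$ multiplies their number by at least $1+1/|G|$. Cut $w$ into blocks of length $m=\max_a|\mathbf ez_az|$. Given the past, each block begins with such a word with probability at least $|X|^{-m}$. Except with exponentially small probability, a fixed positive fraction of the blocks do so, and the number of bridges is exponential in $k$. □

By the Borel–Cantelli lemma, almost every infinite input sequence stretches $\gamma$ exponentially.

## 7 Arbitrary Groups with Two State Neurons

An ordinary two-neuron network has only four recurrent weights per symbol. We show that it can nevertheless meet the hypothesis of Theorem 1. Near a tangency, a rescaled layer acts as a quadratic polynomial. This device is familiar from homoclinic bifurcation theory (see [23]).

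**Lemma 5:** *For every $n$ there are disjoint compact intervals $J_1,\dots,J_n$ with the following property. For every permutation $\pi$, some composition of at least two real quadratic polynomials maps each $J_i$ into $\operatorname{int}J_{\pi(i)}$.*

*Proof:* Real quadratics have attractive cycles of arbitrarily large length. After an affine conjugation, some iterate $R$ of a quadratic therefore has $n$ distinct attractive fixed points $t_i\in(-\frac12,\frac12)$. Let the $J_i$ be small intervals around them, within their basins.

Put $\theta_i(c)=\arccos(t_i+c)$ for $|c|<\frac12$. No nontrivial integer combination of the $\theta_i$ is constant: as $c$ increases, the derivative of the term with the largest $t_i$ becomes singular first. By the Riemann–Lebesgue lemma and Weyl's criterion, the distribution of $2^k(\theta_1(c),\dots,\theta_n(c))$ modulo $2\pi$, for uniform $c$, tends to the uniform distribution on the torus.

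For $P(t)=2t^2-1$ we have $P^k(t_i+c)=\cos(2^k\theta_i(c))$. So there are $k\ge1$ and $c$ with $P^k(t_i+c)\in\operatorname{int}J_{\pi(i)}$ for all $i$. The map $P^k(R^m(t)+c)$ works for large $m$. □

**Theorem 3:** *Every finite group is isomorphic to a subgroup of $T(\mathcal M)$ for some FSM $\mathcal M$ that is stably mimicked by an ordinary network with two state neurons, for an open set of weights.*

*Proof:* We first define the machine. Let $\pi_1,\dots,\pi_r$ generate the group, acting faithfully and transitively on $\{1,\dots,n\}$. Form a directed graph of $r$ cycles that share only a vertex $0$. The edges $x$ of the $a$-th cycle carry, in order, the quadratic factors $P_x$ that Lemma 5 gives for $\pi_a$. Put $\pi_x=\pi_a$ on the last edge of that cycle and $\pi_x=\mathrm{id}$ on its other edges.

By slightly enlarging the successive images of the $J_i$, we get disjoint compact intervals $J_{j,1},\dots,J_{j,n}$ at each vertex $j$, such that
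$$P_x(J_{j,i})\subset\operatorname{int}J_{j',\pi_x(i)}\quad\text{for each edge }x:j\to j'.\tag{3}$$

The symbols of $\mathcal M$ are the edges. Its states are the pairs $(j,i)$ and a trap state $\bot$. The symbol $x:j\to j'$ sends $(j,i)$ to $(j',\pi_x(i))$ and all other states to $\bot$. The output is the current state. The words that run around the cycles generate a copy of the given group.

We now define the network. Choose distinct numbers $d_j>1$ and put $\gamma_j(t)=(g(t),g(d_jt))$. The logarithmic derivative of $g(d_jt)/g(t)$ is a positive multiple of
$$d_j(1+e^t)-(1+e^{d_jt}).$$
This expression is positive at $0$, has negative derivative for $t>0$, and tends to $-\infty$. So the ratio has a nondegenerate maximum $\rho_j>1$ at some $t_j>0$. The $\rho_j$ are distinct, because they increase strictly with $d_j$.

Suitable multiples $\ell_j$ of $\rho_js_1-s_2$ and $m_j$ of $s_1$ therefore satisfy
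$$\ell_j(\gamma_j(t_j+u))=u^2+O(u^3),\qquad m_j(\gamma_j(t_j+u))=1+\mu_ju+O(u^2),$$
with $\mu_j>0$.

By affine changes of the coordinates in (3) we can arrange that
$$P_x(\xi)=a_x\xi^2+t_{j'}\mu_j\,\xi+b_x\quad\text{for each }x:j\to j'.$$
To do so, place the origin at vertex $0$ away from the critical points of its outgoing quadratics. Then rescale at the next vertex of each cycle, which fixes the linear coefficients of those quadratics. Every other vertex has one outgoing edge, whose linear coefficient is fixed by a translation at that vertex.

For small $\epsilon>0$ define
$$\Lambda_x=\epsilon^{-1}a_x\ell_j+(t_{j'}+\epsilon b_x)\,m_j,\qquad\tau_x=\gamma_{j'}\circ\Lambda_x .$$
As $\Lambda_x$ is a linear form, $\tau_x$ is a single layer. Uniformly for bounded $\xi$,
$$\Lambda_x(\gamma_j(t_j+\epsilon\xi))=t_{j'}+\epsilon P_x(\xi)+O(\epsilon^2).$$
By (3), $\tau_x$ maps a neighbourhood of the arc $\gamma_j(t_j+\epsilon J_{j,i})$ into the arc belonging to $(j',\pi_x(i))$. Let $K_{(j,i)}$ be thin disjoint compact neighbourhoods of these arcs.

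It remains to build the trap. Independently of $\epsilon$, fix small disjoint closed discs $N_j$, $N'$, $N''$ around $\gamma_j(t_j)$, $(\frac12,\frac12)$, $(1,1)$, such that $\ell_j$ has no zero on any of them except $N_j$. We may assume $K_{(j,i)}\subset N_j$. Let $N^0$ be the disc of radius $\epsilon^2$ around the origin.

For $x:j\to j'$, we have $|\Lambda_x|\ge c/\epsilon$ on all the fixed discs other than $N_j$, for a constant $c>0$. Hence $\tau_x$ sends them to within $2e^{-c/\epsilon}$ of $(0,0)$ or $(1,1)$. On $N^0$ we have $\Lambda_x=O(\epsilon)$, so $\tau_x(N^0)\subset\operatorname{int}N'$. With $K_\bot=(N^0\cup N'\cup N'')\cap I$, Lemma 2 applies for small $\epsilon$. □

## 8 RNN without Chaos

We construct smooth models whose simple dynamics survives perturbation, for all words at once, and approximate them by layers. Approximation of diffeomorphisms by deep narrow networks is known, for example from [9]. We need it in $C^1$ and without biases. The Lie algebra step below follows Andersén and Lempert [1].

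**Lemma 6:** *For $L\ge2$ there is an open ball $\mathcal U\subset(0,1)^L$ such that every smooth embedding $I\to\mathcal U$ is a $C^1$-limit of compositions of regular layers.*

*Proof:* Let $e_1=(1,0,\dots,0)$, $z=g(e_1)$, $D=Dg(e_1)$ and $z'=De_1$. The vectors $z,z'$ are independent. In the coordinate $\xi=s-z$, the layer with matrix $D^{-1}A$ is $\xi\mapsto N(A\xi+Az-z')$, where
$$N(\eta)=\eta+\kappa\eta_1^2e_1+O(|\eta|^3).$$
Here $\kappa\ne0$, because $g''(1)\ne0=g''(0)$.

Let $\mathcal A$ be the set of invertible $A$ with $Az=z'$. The corresponding layers fix $\xi=0$ with derivative $A$. Suppose $B$ is invertible and $Bz,z'$ are independent. Choose $A\in\mathcal A$ with $Az'=Bz$. Then $A^{-1}B\in\mathcal A$, so $B$ is a product of two members of $\mathcal A$. Such $B$ form an open dense set, so every invertible matrix is a product of two of them. Thus every invertible matrix is the derivative of a composition of layers fixing $0$.

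Call a map $\Phi$ *attainable* if, for every compact subset of its domain, every tolerance and all sufficiently small $\epsilon$, some composition $f$ of regular layers makes $\epsilon^{-1}f(\epsilon\xi)$ approximate $\Phi$ there in $C^1$ to that tolerance. Compositions and locally uniform $C^1$-limits of attainable maps are attainable. So are all invertible affine maps, since changing the last matrix by $O(\epsilon)$ supplies any translation.

Let $\mathcal L$ be the set of polynomial vector fields whose flow maps, for both signs of time, are attainable. By the product formulas for sums and brackets, $\mathcal L$ is a Lie algebra. It contains the affine fields and is invariant under linear changes of coordinates.

Take an involution $A\in\mathcal A$ exchanging $z$ and $z'$. Applying its layer twice gives $\xi+\mathbf v(\xi)+O(|\xi|^3)$, where
$$\mathbf v(\xi)=\kappa\left(\xi_1^2\,e_1+(A\xi)_1^2\,Ae_1\right).$$
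After rescaling, this is an Euler step of size $\epsilon$ for $\mathbf v$, up to $O(\epsilon^2)$. Iteration shows that the forward flow of $\mathbf v$ is attainable. Conjugation by $\xi\mapsto-\xi$ reverses that flow, so $\mathbf v\in\mathcal L$.

Under linear changes of coordinates, the homogeneous fields of a given positive degree split into two inequivalent irreducible representations: the divergence-free fields and the radial fields $m(\xi)\xi$. A field of neither kind therefore generates all fields of its degree. Now $\operatorname{div}\mathbf v(z)=2\kappa(z_1+z_1')\ne0$. Also, $\mathbf v(z)$ is not parallel to $z$, since $Ae_1$ is parallel to $z$ and $e_1$ is not. So $\mathcal L$ contains all quadratic fields. The identity
$$[\xi_1^k\partial_2,\ \xi_2^2\partial_2]=2\xi_1^k\xi_2\,\partial_2$$
then gives all higher degrees by induction.

By approximation, time-one maps of compactly supported smooth time-dependent fields are attainable. Every smooth embedding of the cube is isotopic to an affine one, by rescaling around a point. By isotopy extension, any two such embeddings $\Psi_1,\Psi_2$ therefore satisfy $\Psi_2=\Phi\circ\Psi_1$ for an attainable $\Phi$.

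Finally we pass between the small scale and the whole cube. Two regular layers, the first with very small weights, give an embedding $f_0$ of $I$ into any prescribed neighbourhood of $\xi=0$. Let $f_-$ and $f_+$ be compositions fixing $0$ with scalar derivatives $\frac12$ and $2$. By Poincaré's linearization theorem, $2^kf_-^k(\xi)$ and $f_+^k(2^{-k}\xi)$ converge in $C^1$ near $0$ to local diffeomorphisms $\kappa_-$ and $\kappa_+$.

Let $\mathcal U$ be a small ball in the range of $\kappa_+$. Given an embedding $F:I\to\mathcal U$, choose an attainable $\Phi$ with $\Phi\circ\kappa_-\circ f_0=\kappa_+^{-1}\circ F$. Let $f$ approximate $\Phi$ at the scale $\epsilon=2^{-k}$. For large $k$, the composition $f_+^k\circ f\circ f_-^k\circ f_0$ approximates $F$. □

An embedding of the square can carry finitely many disjoint discs into the interiors of arbitrarily assigned discs. By Lemmas 6 and 2, every FSM is therefore stably mimicked by a layered two-neuron network with one cell per state. The remaining question is whether chaos can be avoided.

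Call a finite family of smooth maps $F_x$ of a box $B$ into its interior *gradient-like* if there are a finite set $Z\subset\operatorname{int}B$ and a continuous function $V$ such that:

- $F_x(Z)\subseteq Z$, and $V(F_x(s))\le V(s)$ with equality exactly for $s\in Z$;
- at each $z\in Z$ there is an orthogonal splitting $E_z^-\oplus E_z^+$, and $DF_x(z)$ maps $E_z^\pm$ into $E^\pm_{F_x(z)}$, shortening all nonzero vectors of $E_z^-$ and lengthening those of $E_z^+$.

**Lemma 7:** *If the maps $\tau_x$ are sufficiently $C^1$-close to a gradient-like family, then for every nonempty word $w$ the map $\tau_w$ has at most $|Z|$ periodic points in $B$, and every orbit in $B$ converges to a periodic orbit.*

*Proof:* Let $\rho<1$ bound all contraction factors and all reciprocals of expansion factors. Fix $\theta>0$ with $\rho+2\theta<1$. Choose small disjoint closed balls $O_z$ around the points of $Z$, with union $O$. For $\tau_x$ close to $F_x$, the set $\tau_x(O_z)$ meets no ball except $O_{F_x(z)}$, and $\|D\tau_x-DF_x(z)\|\le\theta$ on $O_z$.

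Two bi-infinite trajectories with the same input that pass through the same sequence of balls coincide. Indeed, let $m$ be the supremum of the lengths of the $E^\pm$-components of their differences. Estimating the $E^-$-components forwards and the $E^+$-components backwards gives $m\le(\rho+2\theta)m$, so $m=0$.

Next, every forward trajectory eventually stays in $O$. Choose $\eta>0$ such that every $F_x$ lowers $V$ by at least $4\eta$ outside $O$. Choose smaller closed balls $O_z'$ on which $|V-V(z)|<\eta$. For $\tau_x$ close enough to $F_x$:

- a step from outside $O$ lowers $V$ by at least $3\eta$;
- a step from outside $\bigcup O'_z$ lowers $V$;
- a step from $O_z'$ ends at a value below $V(z)+\eta$.

During an uninterrupted stay in $O$, the centres of the visited balls all have the same value of $V$. Such a stay, including its exit step, therefore raises $V$ by less than $2\eta$. It is followed by a step that lowers $V$ by at least $3\eta$. Since $V$ is bounded, only finitely many steps start outside $O$.

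Every limit point of a $\tau_w$-orbit thus lies on a bi-infinite trajectory in $O$ with input $\dots www\dots$. The centres visited at multiples of $|w|$ form a bi-infinite orbit of $F_w$ in the finite set $Z$. That orbit is periodic, and is determined by any one of its terms. By the uniqueness shown above, all $\tau_w$-orbits together have at most $|Z|$ limit points. Both assertions follow. □

**Theorem 4:** *Let $\mathcal M$ be a permutation machine with solvable group and $L=2$, or let $\mathcal M$ be any FSM and $L=3$. Then $\mathcal M$ is stably mimicked by a chaos-free layered network with $L$ state neurons. Every orbit of every $\tau_w$ converges to a periodic orbit, and the number of periodic points is bounded independently of $w$. These properties hold on an open set of weights.*

*Proof:* It suffices to find a gradient-like family of $C^1$-limits of embeddings that has a set of sinks (points of $Z$ with $E^+=0$) forming a cell system for $\mathcal M$.

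To see this, place $B$ inside $\mathcal U$ by a similarity. Take a slightly smaller box $B'$ containing $Z$ and all $F_x(B)$ in its interior, and an embedding $r:I\to B$ that is the identity on $B'$. Approximate $F_x\circ r$ by a composition $\tau_x$ of layers, using Lemma 6. Then $\tau_x(I)\subset B'$, and Lemma 7 applies on $B'$. Every invariant measure of $\tau_w$ has finite support, so $h(\tau_w)=0$. Lemma 2 applies to unions of small balls around the sinks.

*Two neurons.* We use the wreath product symmetries of planar Morse functions described by Kravchenko and Maksymenko [13], in the following form. For any $m_1,\dots,m_k$ there is a Morse function $V$ on the plane, equal to $|s|^2$ for $|s|\ge1$, with a set of local minima indexed by $\mathbb Z_{m_1}\times\dots\times\mathbb Z_{m_k}$. Every element of the iterated wreath product is induced on this set by a diffeomorphism that preserves $V$, is the identity for $|s|\ge2$, and is a Euclidean motion near each critical point.

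For $k=0$ take $V=|s|^2$. For the inductive step, choose a small disc in the unit disc whose $m_1$ rotated copies are disjoint. Modify $|s|^2$ inside it so that, on a smaller disc, it is a rescaled copy of the function for $m_2,\dots,m_k$ on $|s|\le3$. A generic interpolation keeps the function Morse. Copy the modification by rotation. The earlier diffeomorphisms act independently in the copies. The remaining generator rotates the unit disc by $2\pi/m_1$ and untwists along the circles $1\le|s|\le2$.

By (S2), we may identify the distinguished minima with the elements $a$ of the group of $\mathcal M$, so that each symbol $x$ acts by such a diffeomorphism $\Theta_x$. Label $a$ by $q_0\cdot a$. On $B=[-3,3]^2$ put
$$F_x=\Theta_x\circ(\mathrm{id}-\eta\nabla V).$$
For small $\eta>0$ these are embeddings and form a gradient-like family. The set $Z$ consists of the critical points of $V$, and $E^-$ and $E^+$ are the positive and negative spectral subspaces of the Hessian.

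*Three neurons.* Use coordinates $(t,y)\in B=[-1,4]\times[-1,1]^2$. In the open $y$-square choose disjoint closed discs $O_q$ with centres $y_q$. For each $x$, embed the square in its interior so that each $O_q$ goes into $O_{q\cdot x}$, and then smoothly and radially collapse each disc to its centre. The resulting map $\psi_x$ is a $C^1$-limit of embeddings and equals $y_{q\cdot x}$ on $O_q$.

Choose smooth functions as follows:

- $\omega(y)\in[0,1]$ is supported in $\bigcup O_q$ and equals $1$ exactly at the points $y_q$;
- $a(t)\ge0$ is supported in $[-\frac12,\frac12]$, with $a(0)>0$;
- $b(t)\ge0$ is supported in $[2,3]$, and $t^2-b(t)$ has exactly three critical points $0<t_1<t_2$, all nondegenerate;
- $\chi(t)\in[0,1]$ is $0$ for $t\le\frac12$ and $1$ for $t\ge1$.

For small $\eta>0$ put
$$V=t^2+a(t)|y|^2-b(t)\omega(y),\qquad t'=t-\eta\,\partial_tV,\qquad F_x(t,y)=(t',\chi(t')\psi_x(y)).$$
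Then $F_x$ maps $B$ into its interior. Replacing $\chi$ by $\chi+\epsilon$ and $\psi_x$ by a nearby embedding shows that $F_x$ is a $C^1$-limit of embeddings.

Neither the change of $t$ nor the subsequent change of $y$ increases $V$. If $V$ stays constant, then
$$\partial_tV=0,\qquad a(t)|y|^2=0,\qquad b(t)\big(\omega(\psi_x(y))-\omega(y)\big)=0 .$$
A nonnegative smooth function has zero derivative at its zeros, so $2t=b'(t)\omega(y)$. If $t=0$, then $y=0$. Otherwise $b(t)>0$ and $\omega(y)>0$, whence $\omega(y)=\omega(\psi_x(y))=1$.

Equality therefore holds exactly on the set $Z$ consisting of the origin and the points $(t_i,y_q)$. At these points $DF_x=\operatorname{diag}(1-\eta\,\partial_t^2V,0,0)$ with $\partial_t^2V\ne0$. So the family is gradient-like. The points $(t_2,y_q)$ are sinks, and $F_x(t_2,y_q)=(t_2,y_{q\cdot x})$. □

Theorems 1 and 4 together give:

**Corollary 1:** *A permutation machine is stably mimicked by a chaos-free layered network with two state neurons if and only if its group is solvable.*

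## 9 Discussion

Loops and cycles do not account for all the dynamics a machine imposes on a network. The group generated by the cycles matters too. The five-state machine of section 2 forces chaos on every two-neuron network that stably mimics it, however many layers compute the next state. A solvable permutation machine of any size does not. The outputs never reveal the difference, since they remain correct under noise.

Theorem 1 also bears on the view of learning as a sequence of bifurcations [22]. With small initial weights, every $\tau_w$ is a contraction. Once two state neurons stably mimic a nonsolvable machine, some $\tau_w$ has periodic orbits of infinitely many periods. This follows from Katok's horseshoe theorem [11] in the regular case, and from Sharkovsky's theorem in the singular case. Every successful training process must create all these orbits, although the machine is finite.

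Three questions remain open. First, we have not treated exact mimicry that tolerates no noise and has regions with infinitely many components. Second, we do not know whether every solvable machine that is not a permutation machine has a chaos-free layered realization with two neurons. Third, Theorem 4 uses layers, and the machines of Theorem 3 have a trap state. We do not know which permutation machines an ordinary two-neuron network can mimic at all.
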